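# A Short Proof of the Becnel–Riggs–Young Inequality for Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becnel, Riggs and Young (2013) proved an exponential maximal inequality for sample means drawn without replacement from a population on a finite equispaced set, assuming a bound on the conditional variance of each draw in the sample. A short, self-contained proof is given with the same constants. One identity for the last draw replaces the forward martingale, the iteration over the draws and the summation estimate of the known proof. The argument applies to any finite population in a bounded interval and needs the conditional variance bound only at the last draw.

**Keywords:** probability bounds, sampling without replacement, Bennett's inequality

## 1. Introduction

Becnel, Riggs and Young (2013) showed that a bound on conditional variances can be used to sharpen the inequality of Serfling (1974) for sampling without replacement. The purpose of this note is to give a simpler proof of their main result, Theorem 2.8. The setting is the following.

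Let $x_1,\dots,x_N$, with $N\ge2$, be numbers in an interval $[a,b]$ of length $d>0$, repetitions being allowed. Write

$$\mu=\frac1N\sum_{i=1}^N x_i,\qquad \sigma^2=\frac1N\sum_{i=1}^N(x_i-\mu)^2 .$$

Let $X_1,\dots,X_N$ be these numbers in uniformly random order, and let $S_k=X_1+\dots+X_k$, with $S_0=0$. Fix a sample size $1\le n\le N$ and put $f_n=(n-1)/(N-1)$ and $g_n=(n-1)/N$. For $\varepsilon>0$ and $\lambda\ge0$, the quantities of interest are

$$R_n(\varepsilon)=P\left[\max_{n\le k\le N}\frac{S_k-k\mu}{k}\ge\varepsilon\right],\qquad M(\lambda)=E\big[e^{\lambda(S_n-n\mu)}\big].$$

Serfling's inequality, which uses only the range of the population, is

$$P[S_n-n\mu\ge n\varepsilon]\le\exp\left[\frac{-2n\varepsilon^2}{(1-g_n)d^2}\right].\tag{1.1}$$

Becnel et al. assume that the population lies on $J\ge2$ equispaced points from $a$ to $b$, and that

$$\operatorname{Var}(X_k\mid X_1,\dots,X_{k-1})\le\beta:=\frac{J+1}{J-1}\,\frac{d^2}{12}\qquad\text{for }k=1,\dots,n.\tag{1.2}$$

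These assumptions are stated in their Lemma 2.6 and carry over to their Theorem 2.8, whose conclusion is

$$R_n(\varepsilon)\le\exp\left\{-n\left[\frac{d(1-g_n)(J+1)+12(J-1)\varepsilon}{12(J-1)d}\,\ln\left(1+\frac{12(J-1)\varepsilon}{(1-g_n)(J+1)d}\right)-\frac{\varepsilon}{d}\right]\right\}.\tag{1.3}$$

The work lies in bounding $M$, and the known proof follows Serfling. It sets up the forward martingale $(S_k-k\mu)/(N-k)$ and bounds a conditional moment generating function at every draw, each at its own parameter $\lambda(N-n)/(N-k)$. It then brings these $n$ bounds to a common form, chains them, and applies Serfling's estimate

$$\sum_{k=1}^n\left(\frac{N-n}{N-k}\right)^2\le n(1-g_n)\qquad(n<N).\tag{1.4}$$

The simplest version of this argument known to us is that of Bardenet and Maillard (2015, Propositions 2.2 and 3.2), which has the same steps. The same martingale appears in the recent work of Lee and Kim (2026, Lemma 4).

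We replace these steps by one observation. If $Y$ is the deviation of $X_n$ from its conditional mean given the earlier draws, then

$$S_n-n\mu=n(1-g_n)\,E[Y\mid S_n].\tag{1.5}$$

Thus the factor estimated in (1.4) is an exact regression coefficient, and an inequality for the single variable $Y$ bounds $M'/M$.

The idea of bounding $M'/M$ through such an identity belongs to Stein's method, as developed for concentration by Chatterjee (2007). Indeed, (1.5) is the linearity condition of Stein (1986) for the exchangeable pair obtained by redrawing $X_n$. Chatterjee, and also Goldstein and Işlak (2014), applied the method to permutation statistics that include $S_n$, obtaining bounds different from (1.1) and (1.3). We have not seen it used to prove either of these, and no result from those papers is needed here.

Section 2 states the variance condition. The complete proof consists of the two lemmas of Section 2.1 and the choice of $\lambda$ in Section 2.2. Section 3 obtains (1.1) from the same identity. The Appendix, which the proof does not use, shows by a separate argument that (1.3) also holds when (1.2) is weakened to $\sigma^2\le\beta$.

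## 2. The Variance Condition

Write $E'$ for conditional expectation given $X_1,\dots,X_{n-1}$, which is ordinary expectation when $n=1$. Put

$$Y=X_n-E'[X_n].$$

Then $E'[Y]=0$ and $Y\le d$, and $S_n-Y$ is a function of $X_1,\dots,X_{n-1}$.

**Definition 2.1** A number $v>0$ is a *variance bound for the last draw* if $E'[Y^2]\le v$ for every outcome of the first $n-1$ draws.

**Remark 2.2** The case $k=n$ of (1.2) says that $\beta$ is such a bound. We use neither the other cases nor the equal spacing.

**Remark 2.3** Permuting the first $k$ draws changes neither the joint law of the draws nor the sums $S_k,\dots,S_N$. Given these sums, $X_1,\dots,X_k$ therefore have equal conditional means, so

$$E[X_i\mid S_k,\dots,S_N]=S_k/k\qquad\text{for }1\le i\le k\le N.\tag{2.1}$$

### 2.1 Two Inequalities from Symmetry

Translating the population does not change $d$, $Y$, $M$ or $R_n$, so in both proofs we take $\mu=0$. All expectations are finite sums.

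**Lemma 2.4** *If $v$ is a variance bound for the last draw, then for all $\lambda\ge0$,*

$$\ln M(\lambda)\le n(1-g_n)\,v\,\frac{e^{\lambda d}-1-\lambda d}{d^2}.$$

*Proof.* The $N-n+1$ values available at the $n$th draw add up to $-S_{n-1}$, so $Y=X_n+S_{n-1}/(N-n+1)$. By (2.1) with $k=n$,

$$E[Y\mid S_n]=\frac{S_n}{n}\left(1+\frac{n-1}{N-n+1}\right)=\frac{S_n}{n(1-g_n)}.\tag{2.2}$$

Let $\varphi(\lambda)=\int_0^\lambda e^{td}\,dt=(e^{\lambda d}-1)/d$. Since $Y\le d$,

$$Ye^{\lambda Y}=Y+Y^2\int_0^\lambda e^{tY}dt\le Y+Y^2\varphi(\lambda).$$

Also $E'[e^{\lambda Y}]\ge E'[1+\lambda Y]=1$. Hence

$$E'[Ye^{\lambda Y}]\le v\varphi(\lambda)\le v\varphi(\lambda)\,E'[e^{\lambda Y}].\tag{2.3}$$

Multiply by $e^{\lambda(S_n-Y)}$, which passes inside $E'$, and take expectations. With (2.2), this gives

$$M'(\lambda)=E[S_ne^{\lambda S_n}]=n(1-g_n)\,E[Ye^{\lambda S_n}]\le n(1-g_n)\,v\varphi(\lambda)\,M(\lambda).\tag{2.4}$$

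Divide by $M(\lambda)$ and integrate, using $M(0)=1$. □

The next lemma is standard. It is Doob's inequality for the reverse martingale $S_k/k$, as used by Serfling and by Becnel et al. The usual proof can be read directly from (2.1).

**Lemma 2.5** *For all $\varepsilon>0$ and $\lambda\ge0$, we have $R_n(\varepsilon)\le e^{-\lambda n\varepsilon}M(\lambda)$.*

*Proof.* For $n\le k\le N$, let $F_k$ be the event that $k$ is the largest index with $S_k\ge k\varepsilon$. These events are disjoint, and their probabilities add up to $R_n(\varepsilon)$. Since $F_k$ is determined by $S_k,\dots,S_N$, (2.1) gives

$$E[S_n\mid F_k]=\frac nk\,E[S_k\mid F_k]\ge n\varepsilon$$

whenever $P(F_k)>0$. By Jensen's inequality, $E[e^{\lambda S_n}\mathbf 1_{F_k}]\ge e^{\lambda n\varepsilon}P(F_k)$. Now sum over $k$. □

### 2.2 Main Result

It remains to choose $\lambda$, which we do as in Bennett (1962).

**Theorem 2.6** *Let the population lie in an interval of length $d>0$, let $v$ be a variance bound for the last draw, and put $w=(1-g_n)v$. Then for all $\varepsilon>0$,*

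$$R_n(\varepsilon)\le\exp\left\{-n\left[\left(\frac{w}{d^2}+\frac{\varepsilon}{d}\right)\ln\left(1+\frac{\varepsilon d}{w}\right)-\frac{\varepsilon}{d}\right]\right\}.\tag{2.5}$$

*In particular, (1.2) implies (1.3).*

*Proof.* By Lemmas 2.4 and 2.5,

$$R_n(\varepsilon)\le\exp\left\{\frac{nw}{d^2}\,(e^{\lambda d}-1-\lambda d)-\lambda n\varepsilon\right\}.$$

Taking $\lambda=d^{-1}\ln(1+\varepsilon d/w)$ gives (2.5). Under (1.2) we may take $v=\beta$. Then

$$\frac{w}{d^2}=\frac{(1-g_n)(J+1)}{12(J-1)},$$

and (2.5) is exactly (1.3). □

The reflected population $a+b-x_i$ has the same conditional variances, so the theorem controls the lower tail too. This gives the following statement, which contains Corollaries 2.9 and 2.10 of Becnel et al.

**Corollary 2.7** *Under the hypotheses of Theorem 2.6, let $B$ be the right side of (2.5). Then*

$$P[S_n-n\mu\ge n\varepsilon]\le B,\qquad P\left[\max_{n\le k\le N}\left|\frac{S_k-k\mu}{k}\right|\ge\varepsilon\right]\le2B.$$

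## 3. An Application

Identity (2.2) also proves Serfling's inequality (1.1), for any population in $[a,b]$. Only step (2.3) changes, and its replacement is the usual computation behind the lemma of Hoeffding (1963).

Let $\psi(\lambda)=\ln E'[e^{\lambda Y}]$. Then $\psi'(0)=0$, and $\psi''(\lambda)$ is the variance of $Y$ under its conditional law reweighted by $e^{\lambda Y}$. That law lives on an interval of length $d$, so $\psi''\le d^2/4$. Therefore $\psi'(\lambda)\le\lambda d^2/4$, that is,

$$E'[Ye^{\lambda Y}]\le\frac{\lambda d^2}{4}\,E'[e^{\lambda Y}].$$

Using this in (2.4) and integrating gives $\ln M(\lambda)\le n(1-g_n)\lambda^2d^2/8$. Lemma 2.5 with $\lambda=4\varepsilon/((1-g_n)d^2)$ now yields

$$R_n(\varepsilon)\le\exp\left[\frac{-2n\varepsilon^2}{(1-g_n)d^2}\right],$$

which is the maximal form of (1.1).

## Appendix

### The Population Variance in Place of the Conditional Variance

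Nothing above depends on this appendix. In their Section 3, Becnel et al. word their assumption in terms of the laws of $X_1,\dots,X_n$, without mention of conditioning. Read literally, this says only that $\sigma^2\le\beta$. We show that (1.3) holds under this reading too, by bounding $M$ in terms of the exact variance $n(1-f_n)\sigma^2$ of $S_n$.

Greene and Wellner (2017, Theorem 3) proved the corresponding Bennett bound for a population of $D$ ones and $N-D$ zeros with $n\le\min(D,N-D)$. For general populations, Goldstein and Işlak (2014, Theorem 3.1) give a Bernstein-type bound with the exact variance and a larger range term.

**Proposition 1** *For any population in an interval of length $d>0$ and all $\lambda\ge0$,*

$$\ln M(\lambda)\le n(1-f_n)\,\sigma^2\,\frac{e^{\lambda d}-1-\lambda d}{d^2}.$$

*Proof.* The case $n=N$ is trivial, so let $n<N$. By an affine change we may take $[a,b]=[0,1]$. Fix $\lambda>0$, let $A\subset\{1,\dots,N\}$ be the set of labels of the first $n$ draws, and put

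$$W=\frac{e^{\lambda S_n}}{E[e^{\lambda S_n}]},\qquad u_i=E[W\mathbf 1_{i\in A}]-\frac nN,\qquad q=\frac{n(N-n)}{N(N-1)},\qquad L=q(e^\lambda-1).$$

Then $\sum_iu_i=0$ and $(\ln M)'(\lambda)=\sum_i(x_i-\mu)u_i$. We claim that

$$u_i-u_j\le L(x_i-x_j)\qquad\text{whenever }u_i>0>u_j.\tag{A.1}$$

Let $\delta=x_i-x_j$ and $\rho=E[W\mid j\in A,\ i\notin A]$. The conditioning event has probability $q$, so interchanging $i$ and $j$ gives $u_i-u_j=q\rho(e^{\lambda\delta}-1)$. In particular, $0<\delta\le1$. The signs of $u_j$ and $u_i$ give $E[W\mid j\in A]<1$ and $E[W\mid i\notin A]<1$.

By symmetry in the other $N-2$ labels, each of the following produces a uniform $n$-set that contains $j$ and omits $i$.

- Take a uniform $n$-set containing $j$. If it contains $i$, replace $i$ by a uniformly chosen nonmember. The sum rises by at most $1-x_i$, so $\rho\le e^{\lambda(1-x_i)}$.
- Take a uniform $n$-set omitting $i$. If it omits $j$, replace a uniformly chosen member by $j$. The sum rises by at most $x_j$, so $\rho\le e^{\lambda x_j}$.

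The geometric mean of these bounds gives $\rho\le e^{\lambda(1-\delta)/2}$. By convexity of $\sinh$ on $[0,\infty)$,

$$u_i-u_j\le2qe^{\lambda/2}\sinh(\lambda\delta/2)\le2q\delta e^{\lambda/2}\sinh(\lambda/2)=L\delta,$$

which proves (A.1).

Now let $z_i=L(x_i-\mu)-u_i$. By (A.1), $z_i\ge z_j$ whenever $u_i>0>u_j$, so there is a number $\theta$ with $u_i(z_i-\theta)\ge0$ for every $i$. Summing gives $\sum_iu_iz_i\ge0$. Therefore

$$L\big[LN\sigma^2-(\ln M)'(\lambda)\big]=L\sum_i(x_i-\mu)z_i=\sum_i(z_i+u_i)z_i\ge0.$$

Thus $(\ln M)'(\lambda)\le LN\sigma^2=n(1-f_n)\sigma^2(e^\lambda-1)$, and integration completes the proof. □

**Corollary 2** *For any population in an interval of length $d>0$, inequality (2.5) holds for every $w>0$ with $w\ge(1-f_n)\sigma^2$. In particular, $\sigma^2\le\beta$ implies (1.3).*

*Proof.* Use Proposition 1 in place of Lemma 2.4 in the proof of Theorem 2.6. For the last assertion, take $w=(1-g_n)\beta$ and note that $1-f_n\le1-g_n$. □
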